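\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\diag{\mathop{\mathrm{diag}}\nolimits}
\def\Ker{\mathop{\mathrm{Ker}}\nolimits}
\def\rank{\mathop{\mathrm{rank}}\nolimits}

\begin{document}

\title{A short proof of corrected conditions for detectability in
consensus-based observer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper concerns a linear time-invariant plant observed by filters which
communicate over a fixed directed graph and use a common interconnection
matrix. A theorem of Ugrinovskii (2013) states that two necessary conditions
for detectability of such a network are also sufficient when the graph has a
spanning tree. That statement is false: the motivating example of the same
paper is a counterexample. By changing one of the two conditions, we obtain
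a necessary and sufficient criterion for graphs with a spanning tree. Its
proof uses only the discrete maximum principle and the rank--nullity theorem.
The same approach gives the necessary conditions and both corollaries of the
2013 paper in full. We also determine the plants and interconnection matrices
for which the original statement holds for all sensors, and we correct the
companion theorem on graphs without a spanning tree.
\end{abstract}

\section{Introduction}

Consensus-based observers allow a group of sensors to reconstruct a state
that none of them could reconstruct alone. Each node corrects its estimate
using its own measurements and its disagreement with its neighbours. Before
designing the gains, one needs to know whether these two signals reveal every
estimation error that does not decay by itself. This is the detectability
problem for the network.

Ugrinovskii~\cite{U13} studied this problem for $N$ filters which observe a
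plant $\dot x=Ax$ and exchange the outputs $H\hat x_i$ of their estimates.
Write $\mathcal{C}_i$ for the undetectable subspace at node $i$, $O_H$ for
the observability matrix of $(H,A)$, and $\mathcal{O}_H$ for its kernel. It
is shown in~\cite{U13} that a detectable network satisfies
\begin{gather}
\bigcap_{i=1}^N\mathcal{C}_i=\{0\}, \label{joint}\\
\mathcal{O}_H\cap\mathcal{C}_i=\{0\},\quad i=1,\ldots,N. \label{local}
\end{gather}
The central claim, \cite[Theorem~2]{U13}, is that (\ref{joint}) and
(\ref{local}) are sufficient if the graph has a spanning tree.

\emph{This claim is false, so it cannot be proved as stated.} Two nodes may
be blind to different states which look the same through the
interconnections. Section~\ref{SLAM} shows that this happens in the
motivating example of~\cite{U13}. Our objective is a short proof of the
correct statement: if the graph has a spanning tree, the network is
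detectable if and only if (\ref{local}) holds and
\begin{equation}
\bigcap_{i=1}^N O_H\mathcal{C}_i=\{0\}. \label{image}
\end{equation}

The argument in~\cite{U13} splits the unobservable subspace of the
interconnections into a sum of two subspaces, and justifies the splitting by
a dimension count. For general graphs it also imports the description of the
Laplacian kernel from~\cite{AC,CV}. We need neither step. For an undetectable
network state $(x_1,\ldots,x_N)$, the vectors $O_Hx_i$ solve the discrete
Laplace equation. On a graph with a spanning tree they are therefore equal,
and the criterion can be read off from the kernel and the image of one linear
map.

This approach also settles the status of the other main results
of~\cite{U13}. Theorems~1 and~3 and Corollaries~1 and~2 there are true, and
we prove them in full. On a graph with a spanning tree and at least two
nodes, Theorem~2 there holds for all sensors exactly when $H$ is injective or
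zero on each eigenspace of $A$ with eigenvalue in the closed right
half-plane. Theorem~4 there has a counterexample on every weakly connected
graph without a spanning tree, and we give a corrected version. We are not
aware of an earlier correction of either theorem.

The closest earlier work is~\cite{U13} and its sequel~\cite{U14}. Our
starting point, Lemma~\ref{L.U}, is essentially contained in
\cite[Lemmas~1 and~3]{U13} and \cite[Lemma~2]{U14}; we prove it directly.
The maximum principle is classical~\cite{DS}, and its consequence for graphs
with a spanning tree is well known~\cite{RB}. When whole estimates are
exchanged over a strongly connected graph, a Lyapunov counterpart of the
criterion appears in \cite[Lemma~4]{HTWS}, which builds on~\cite{KSC}.
Conditions on the parts of a graph that receive no outside information, as in
Section~\ref{no.tree}, are familiar from the design of more general
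distributed observers~\cite{PM,WM}.

Section~\ref{Formulation} states the problem and gives the counterexample.
Section~\ref{main} contains the results, Section~\ref{example} uses them to
repair the example, and Section~\ref{Concl} concludes.

\paragraph*{Notation} A prime denotes transposition, $\otimes$ is the
Kronecker product, and $M\mathcal{X}$ is the image of a subspace
$\mathcal{X}$ under a matrix $M$. A vector of $\mathbf{R}^{nN}$ is written
$(x_1,\ldots,x_N)$ with $x_i\in\mathbf{R}^n$. All system matrices are real.
Results of~\cite{U13} are numbered as in its arXiv version.

\section{The problem formulation}\label{Formulation}

\subsection{Graph theory}

Let $\mathbf{G}$ be a directed graph without self-loops on the nodes
$1,\ldots,N$. Let $\mathbf{V}_i$ be the set of nodes $j$ for which there is
an edge $(j,i)$ from $j$ to $i$. The Laplacian $\mathcal{L}$ is defined by
$(\mathcal{L}b)_i=\sum_{j\in\mathbf{V}_i}(b_i-b_j)$. Every node counts as
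reachable from itself. The graph has a spanning tree if all nodes are
reachable along directed paths from a single node.

Call a family of real or complex vectors $w_1,\ldots,w_N$ \emph{harmonic} if
\begin{equation}
\sum_{j\in\mathbf{V}_i}(w_i-w_j)=0,\quad i=1,\ldots,N. \label{harm}
\end{equation}

\begin{lemma}[Maximum principle]\label{L.max}
Suppose every node is reachable from some node of a set $\mathbf{S}$. A
harmonic family which is constant on $\mathbf{S}$ is constant on
$\mathbf{G}$. In particular, if $\mathbf{G}$ has a spanning tree, the
harmonic families are exactly the constant ones.
\end{lemma}

\emph{Proof: }
Treating each real coordinate separately, we may assume that the $w_i$ are
real numbers. If $w_i$ is maximal, all terms in (\ref{harm}) are nonnegative,
so $w_j=w_i$ for every $j\in\mathbf{V}_i$. Walking backwards along a path
from $\mathbf{S}$ to $i$, we find that the maximum is attained on
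$\mathbf{S}$. The same holds for the minimum, so the two are equal.
\hfill$\Box$

\subsection{The distributed detectability problem}

The plant is $\dot x=Ax$, $x\in\mathbf{R}^n$. Node $i$ measures $y_i=C_ix$
and runs the filter
\[
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
 +K_iH\sum_{j\in\mathbf{V}_i}(\hat x_j-\hat x_i).
\]
Disturbances do not affect detectability and are omitted. The errors
$e_i=x-\hat x_i$ obey
\begin{equation}
\dot e_i=(A-L_iC_i)e_i+K_iH\sum_{j\in\mathbf{V}_i}(e_j-e_i). \label{err}
\end{equation}
Put $\bar A=I_N\otimes A$, $\bar C=\diag[C_1,\ldots,C_N]$ and
$\bar H=\mathcal{L}\otimes H$. We say that the \emph{network is detectable}
if the pair $([\bar C',\bar H']',\bar A)$ is detectable.

For a square matrix $F$, let $\alpha_F^+$ be the factor of its minimal
polynomial which collects the roots with nonnegative real part. The
undetectable subspace of a pair $(G,F)$ is
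\[
\Ker\alpha_F^+(F)\cap\bigcap_{l\ge0}\Ker(GF^l),
\]
and the pair is detectable precisely when this subspace is zero~\cite{CD}.
Let $\mathcal{C}_i$ and $\mathcal{U}$ be the undetectable subspaces of
$(C_i,A)$ and $([\bar C',\bar H']',\bar A)$, respectively. Also, let
$\mathcal{X}^+=\Ker\alpha_A^+(A)$ and
\[
O_H=[H'~(HA)'~\ldots~(HA^{n-1})']',\quad \mathcal{O}_H=\Ker O_H.
\]

\begin{remark}
Detectability of the network is necessary for the existence of gains
$L_i,K_i$ which stabilize (\ref{err}). It is not sufficient in general,
because these gains form block-diagonal matrices \cite[Remark~2]{U14}. Like
the theorems of~\cite{U13}, our theorems concern detectability only.
\end{remark}

\subsection{Motivating example: a counterexample from SLAM}\label{SLAM}

In the simultaneous localization and mapping (SLAM) example of
\cite[Section~II-B]{U13}, the state lists the planar positions of two robots
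and a landmark. The robots communicate in both directions, so the graph has a
spanning tree. With $2\times2$ blocks, the data are $A=0$,
\[
C_1=\begin{bmatrix}-I&0&I\\ I&0&0\end{bmatrix},\quad
C_2=\begin{bmatrix}0&-I&I\\ 0&I&0\end{bmatrix},
\]
and the common interconnection matrix proposed there is $H=[I~I~0]$. Since
$A=0$, we have $\mathcal{O}_H=\Ker H$ and $\mathcal{C}_i=\Ker C_i$, that is,
\[
\mathcal{C}_1=\{(0,a,0):a\in\mathbf{R}^2\},\quad
\mathcal{C}_2=\{(a,0,0):a\in\mathbf{R}^2\}.
\]
These subspaces intersect trivially, and $H$ is injective on each of them.
Thus (\ref{joint}) and (\ref{local}) hold. However, for $a\ne0$ the errors
\[
e_1=(0,a,0),\qquad e_2=(a,0,0)
\]
satisfy $C_1e_1=0$, $C_2e_2=0$ and $He_1=He_2$. Hence $e=(e_1,e_2)$ is a
nonzero vector annihilated by $\bar A$, $\bar C$ and $\bar H$. The network is
not detectable, and $e$ is an equilibrium of (\ref{err}) for all gains. This
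disproves \cite[Theorem~2]{U13}.

The proof in~\cite{U13} writes $e_i=z+h_i$ with $h_i\in\mathcal{O}_H$, and
infers from (\ref{joint}) that $z$ is a linear combination of the $h_i$. This
is the step that fails: here one may take $z=(0,a,0)$, $h_1=0$ and
$h_2=(a,-a,0)$.

\section{The Main Results}\label{main}

\subsection{Geometric conditions for distributed detectability}

In this subsection the graph is arbitrary.

\begin{lemma}\label{L.U}
A vector $x=(x_1,\ldots,x_N)$ belongs to $\mathcal{U}$ if and only if
$x_i\in\mathcal{C}_i$ for all $i$ and the family $O_Hx_1,\ldots,O_Hx_N$ is
harmonic.
\end{lemma}

\emph{Proof: }
The matrices $\bar A$ and $A$ have the same minimal polynomial. The $i$th
blocks of $\alpha_{\bar A}^+(\bar A)x$, $\bar C\bar A^lx$ and
$\bar H\bar A^lx$ are therefore
\[
\alpha_A^+(A)x_i,\qquad C_iA^lx_i,\qquad
HA^l\sum_{j\in\mathbf{V}_i}(x_i-x_j).
\]
The first two vanish for all $l\ge0$ exactly when $x_i\in\mathcal{C}_i$. By
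the Cayley--Hamilton theorem, the third vanishes for all $l\ge0$ exactly when
$\sum_{j\in\mathbf{V}_i}(O_Hx_i-O_Hx_j)=0$.
\hfill$\Box$

The necessary conditions of \cite[Theorem~1]{U13} follow at once.

\begin{theorem}\label{T.nec}
If the network is detectable, then (\ref{joint}) and (\ref{local}) hold, and
$\rank O_H\ge\max_i\dim\mathcal{C}_i$.
\end{theorem}

\emph{Proof: }
By Lemma~\ref{L.U}, $\mathcal{U}$ contains $(z,\ldots,z)$ for every
$z\in\bigcap_i\mathcal{C}_i$, and it contains
$\prod_i(\mathcal{O}_H\cap\mathcal{C}_i)$. Hence $\mathcal{U}=\{0\}$ implies
(\ref{joint}) and (\ref{local}). By (\ref{local}), $O_H$ is injective on each
$\mathcal{C}_i$, which gives the rank bound.
\hfill$\Box$

\subsection{Detectability over graphs spanned by trees}\label{tree}

The next theorem is our main result. It replaces \cite[Theorem~2]{U13}.

\begin{theorem}\label{T.main}
Suppose $\mathbf{G}$ has a spanning tree. Then
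\[
\dim\mathcal{U}=\sum_{i=1}^N\dim(\mathcal{O}_H\cap\mathcal{C}_i)
 +\dim\bigcap_{i=1}^NO_H\mathcal{C}_i .
\]
In particular, the network is detectable if and only if (\ref{local}) and
(\ref{image}) hold.
\end{theorem}

\emph{Proof: }
By Lemmas~\ref{L.max} and~\ref{L.U},
\[
\mathcal{U}=\Big\{x\in\prod_{i=1}^N\mathcal{C}_i:\
O_Hx_1=\cdots=O_Hx_N\Big\}.
\]
The linear map which sends $x\in\mathcal{U}$ to this common value has kernel
$\prod_i(\mathcal{O}_H\cap\mathcal{C}_i)$ and image
$\bigcap_iO_H\mathcal{C}_i$. Apply the rank--nullity theorem.
\hfill$\Box$

The following corollaries contain \cite[Corollaries~1 and~2]{U13}. The first
weakens observability of $(H,A)$ to detectability. In the second, the
distinguished node need not be a root of the tree.

\begin{corollary}\label{C.H}
If $\mathbf{G}$ has a spanning tree, $(H,A)$ is detectable and (\ref{joint})
holds, then the network is detectable.
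\end{corollary}

\emph{Proof: }
The matrix $O_H$ is injective on $\mathcal{X}^+$, which contains every
$\mathcal{C}_i$. Hence (\ref{local}) holds, and
$\bigcap_iO_H\mathcal{C}_i=O_H\bigcap_i\mathcal{C}_i=\{0\}$.
\hfill$\Box$

\begin{corollary}\label{C.node}
If $\mathbf{G}$ has a spanning tree, some pair $(C_i,A)$ is detectable and
(\ref{local}) holds, then the network is detectable.
\end{corollary}

\emph{Proof: }
For this $i$ we have $O_H\mathcal{C}_i=\{0\}$, so (\ref{image}) holds.
\hfill$\Box$

We now determine how much of the original statement survives. Let $\Lambda$
be the set of eigenvalues of $A$ with nonnegative real part, and let
$\mathcal{E}_\lambda=\Ker(A-\lambda I)\subseteq\mathbf{C}^n$.

\begin{theorem}\label{T.range}
Fix $A$, $H$ and a graph with a spanning tree and $N\ge2$ nodes. The
following statements are equivalent:
\begin{enumerate}[(i)]
\item for all $C_1,\ldots,C_N$, conditions (\ref{joint}) and (\ref{local})
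imply that the network is detectable;
\item for each $\lambda\in\Lambda$, the restriction of $H$ to
$\mathcal{E}_\lambda$ is injective or zero.
\end{enumerate}
\end{theorem}

\emph{Proof: }
We use the Hautus test~\cite{TSH}: $(G,F)$ is detectable if and only if $G$
annihilates no complex eigenvector of $F$ whose eigenvalue has nonnegative
real part. Conditions (\ref{joint}) and (\ref{local}) express detectability
of $([C_1'~\ldots~C_N']',A)$ and of the pairs $([C_i'~H']',A)$, so the test
applies to them. By the same test and Lemma~\ref{L.max}, the network is
undetectable exactly when, for some $\lambda\in\Lambda$, there are
$x_i\in\mathcal{E}_\lambda$, not all zero, with
\begin{equation}
C_ix_i=0\ \text{ for all } i,\qquad Hx_1=\cdots=Hx_N. \label{pbh}
\end{equation}

Assume (ii), and suppose such $x_i$ exist. If $H$ is injective on
$\mathcal{E}_\lambda$, the $x_i$ are equal and (\ref{joint}) fails. If $H$ is
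zero on $\mathcal{E}_\lambda$, then (\ref{local}) fails at any node with
$x_i\ne0$. This proves (i).

If (ii) fails, some $\mathcal{E}_\lambda$ with $\lambda\in\Lambda$ contains
vectors $u$ and $v\neq0$ with $Hu\ne0$ and $Hv=0$. Take them real if
$\lambda$ is real. Put $x_1=u+v$ and $x_i=u$ for $i\ge2$. Choose a real
matrix $C_i$ whose kernel in $\mathbf{C}^n$ is spanned by $x_i$ and its
complex conjugate. Then (\ref{pbh}) holds, so the network is undetectable.
The eigenvectors of $A$ annihilated by $C_i$ are the nonzero multiples of
$x_i$ and of its conjugate. None is annihilated by $H$, so (\ref{local})
holds. None is annihilated by both $C_1$ and $C_2$, since $u+v$ and $u$ are
linearly independent, so (\ref{joint}) holds. Thus (i) fails.
\hfill$\Box$

In particular, \cite[Theorem~2]{U13} is valid when every eigenvalue in
$\Lambda$ has geometric multiplicity one.

\subsection{Detectability over graphs which are not spanned by a tree}
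\label{no.tree}

We follow the terminology of~\cite{CV}. Let $\mathbf{R}(j)$ be the set of
nodes reachable from $j$. The distinct inclusion-maximal sets of this form
are the \emph{reaches} $\mathbf{R}_1,\ldots,\mathbf{R}_k$. They cover the
graph, and no edge leaves a reach. The \emph{exclusive part} $\mathbf{P}_s$
consists of the nodes of $\mathbf{R}_s$ which lie in no other reach. Let
$\mathbf{S}_s=\{j:\mathbf{R}(j)=\mathbf{R}_s\}$ be the set of roots of
$\mathbf{R}_s$. We need two observations.
\begin{enumerate}[(a)]
\item By maximality, a node from which $\mathbf{S}_s$ can be reached lies in
$\mathbf{S}_s$. Hence $\mathbf{S}_s\subseteq\mathbf{P}_s$, and the rows of
$\mathcal{L}$ indexed by $\mathbf{S}_s$ are supported in $\mathbf{S}_s$.
Each of these rows sums to zero, so they are linearly dependent.
\item No edge enters $\mathbf{P}_s$ from outside, because a reach containing
the tail of an edge also contains its head. Hence paths from a root of
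$\mathbf{R}_s$ to nodes of $\mathbf{P}_s$ stay in $\mathbf{P}_s$, and the
subgraph on $\mathbf{P}_s$ has a spanning tree.
\end{enumerate}

Part (ii) of the next theorem contains \cite[Theorem~3]{U13}.

\begin{theorem}\label{T.general}
For an arbitrary graph, the following statements hold.
\begin{enumerate}[(i)]
\item The network is detectable if and only if (\ref{local}) holds and the
only harmonic family with $w_i\in O_H\mathcal{C}_i$ for all $i$ is zero.
\item If the network is detectable, then (\ref{local}) holds and, for every
$s$,
\[
\bigcap_{i\in\mathbf{R}_s}O_H\mathcal{C}_i=\{0\},\qquad
\bigcap_{i\in\mathbf{R}_s}\mathcal{C}_i=\{0\}.
\]
\item If (\ref{local}) holds and
$\bigcap_{i\in\mathbf{P}_s}O_H\mathcal{C}_i=\{0\}$ for every $s$, then the
network is detectable.
\end{enumerate}
\end{theorem}

\emph{Proof: }
(i) By Lemma~\ref{L.U}, the map $x\mapsto(O_Hx_1,\ldots,O_Hx_N)$ sends
$\mathcal{U}$ onto the space of these families, and its kernel is
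$\prod_i(\mathcal{O}_H\cap\mathcal{C}_i)$.

(ii) By (a), the principal submatrix of $\mathcal{L}$ on $\mathbf{R}_s$ is
singular. Extend a nonzero null vector of it by zeros to a vector
$b\in\mathbf{R}^N$. No edge leaves $\mathbf{R}_s$, so $\mathcal{L}b=0$. For
$w\in\bigcap_{i\in\mathbf{R}_s}O_H\mathcal{C}_i$, the family $w_i=b_iw$ is
harmonic and has $w_i\in O_H\mathcal{C}_i$ for all $i$. Thus $w=0$ by (i).
Consequently, any $z\in\bigcap_{i\in\mathbf{R}_s}\mathcal{C}_i$ has $O_Hz=0$,
and $z=0$ by (\ref{local}).

(iii) Take a harmonic family with $w_i\in O_H\mathcal{C}_i$ for all $i$. By
(b), its restriction to $\mathbf{P}_s$ is harmonic on that subgraph, and is
constant by Lemma~\ref{L.max}. The constant lies in
$\bigcap_{i\in\mathbf{P}_s}O_H\mathcal{C}_i$, so it is zero. Every node is
reachable from $\bigcup_s\mathbf{P}_s$, so the whole family is zero by
Lemma~\ref{L.max}. Now apply (i).
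\hfill$\Box$

Arguing as in Corollary~\ref{C.H}, we obtain the following from part (iii).

\begin{corollary}\label{C.excl}
If $(H,A)$ is detectable and
$\bigcap_{i\in\mathbf{P}_s}\mathcal{C}_i=\{0\}$ for every $s$, then the
network is detectable.
\end{corollary}

For observable $(H,A)$, \cite[Theorem~4]{U13} asserts the same conclusion
with $\mathbf{R}_s$ in place of $\mathbf{P}_s$. If the reaches are pairwise
disjoint, then $\mathbf{P}_s=\mathbf{R}_s$ and the assertion follows from
Corollary~\ref{C.excl}. On every other graph it is false.

\begin{theorem}\label{T.fail}
Suppose two distinct reaches intersect, as happens in every weakly connected
graph without a spanning tree. Let $n=1$, $A=0$ and $H=1$. Then there are
$C_i\in\{0,1\}$ such that $\bigcap_{i\in\mathbf{R}_s}\mathcal{C}_i=\{0\}$ for
every $s$, but the network is not detectable.
\end{theorem}

\emph{Proof: }
No edge joins two disjoint reaches unless it meets a further reach, so a
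weakly connected graph with pairwise disjoint reaches has $k=1$, and thus a
spanning tree. This justifies the remark in the statement.

The sets $\mathbf{S}_s$ are disjoint, so (a) gives
$\dim\Ker\mathcal{L}\ge k$. Since two reaches share a node, some set
$\mathbf{T}$ of at most $k-1$ nodes meets every reach. Hence there is a
nonzero $b\in\Ker\mathcal{L}$ which vanishes on $\mathbf{T}$. Put $C_i=1$ for
$i\in\mathbf{T}$ and $C_i=0$ otherwise. Every reach then contains a node with
$\mathcal{C}_i=\{0\}$, while $b\in\mathcal{U}$ by Lemma~\ref{L.U}.
\hfill$\Box$

\begin{remark}
The smallest instance has the edges $(1,3)$ and $(2,3)$, with $C_1=C_2=0$,
$C_3=1$ and $b=(1,-1,0)$. The errors of the two roots cancel at the node that
listens to both, a possibility which the proof of \cite[Theorem~4]{U13}
overlooks. The same instance disproves \cite[Theorem~3]{U14}, which extends
that theorem to nonidentical interconnection matrices.
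\end{remark}

\section{Example}\label{example}

We return to the robots of Section~\ref{SLAM} and find all common matrices
$H$ that make the network detectable. Since $A=0$, Theorem~\ref{T.main}
requires that $H$ be injective on $\mathcal{C}_1$ and on $\mathcal{C}_2$, and
that $H\mathcal{C}_1\cap H\mathcal{C}_2=\{0\}$. Equivalently, $H$ must be
injective on the four-dimensional space $\mathcal{C}_1\oplus\mathcal{C}_2$.
Thus $H$ needs at least four rows, although the bound in Theorem~\ref{T.nec}
asks for only two. For $H=[I~I~0]$ we have
$H\mathcal{C}_1=H\mathcal{C}_2=\mathbf{R}^2$, and so $\dim\mathcal{U}=2$.

Four rows suffice. With
\[
H=\begin{bmatrix}I&0&0\\0&I&0\end{bmatrix},
\]
each robot transmits its estimates of both robot positions, and the network
is detectable. In this example stabilizing gains also exist. Taking
$L_i=C_i'$ and $K_i=H'$ turns (\ref{err}) into $\dot e=-Me$, where $M$ is
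symmetric and
\[
e'Me=\|C_1e_1\|^2+\|C_2e_2\|^2+\|H(e_1-e_2)\|^2 .
\]
This form vanishes only on $\mathcal{U}=\{0\}$. Hence $M$ is positive
definite, and both estimation errors converge to zero.

\section{Conclusions}\label{Concl}

For filters with a common interconnection matrix on a graph with a spanning
tree, detectability depends on how $O_H$ acts on the local undetectable
subspaces. It must be injective on each of them, and their images must have
trivial intersection. Trivial intersection of the subspaces themselves, as
proposed in~\cite{U13}, is not enough. The corrected criterion follows from
the maximum principle and the rank--nullity theorem. The same tools give the
valid main results of~\cite{U13} and an exact criterion for arbitrary graphs.
The existence of stabilizing local gains for a general network is a separate
question, which we have not addressed.

\end{document}
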